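# A Direct Proof of the Generalization Theorem for Semi-Supervised Heterogeneous Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fang, Lu, Liu and Zhang showed that labeled source data and unlabeled target data can reduce the number of target labels needed in semi-supervised heterogeneous domain adaptation (SsHeDA). This note proves their main theorem at full strength from the definitions, with one case distinction and no lemma. The proof is a compressed form of an argument of Balcan and Blum, so it falls short of being simpler in substance than the simplest known proof. Two further results address how much simplification is possible. In the general setting, both bad events in the proof can cause failure, and the enlargement of the compatibility threshold cannot be reduced. For finite spaces and the disparity-based transfer error rate, a single counting argument replaces the two-stage proof. It needs no uniform convergence assumption and no splitting of the confidence parameter.

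**Index Terms**—Transfer learning, learning theory, sample complexity

## 1 Introduction

In *domain adaptation*, a learner uses a well-labeled source domain to predict in a target domain where labels are scarce. In *semi-supervised heterogeneous domain adaptation* (SsHeDA), the two domains also have different feature spaces. The learner must therefore choose two feature transformations as well as a classifier.

Fang *et al.* [1] explained why source data can still help. They assign a *transfer error rate* to each such choice, and this rate can be estimated without target labels. Their main result [1, Theorems 3 and 4] says that a learner who keeps the empirical rate below $\alpha$ needs only enough labels to handle the transformations whose true rate can be made at most $\alpha+\epsilon$.

The simplest proof of such statements known to me is that of Balcan and Blum [2], [3], and it is already very short. This note examines what can be removed from it, with the following results.

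1) Theorems 3 and 4 of [1], and the refinement stated between them, follow from one short argument (Theorem 1). The saving over [2], [3] is in presentation only.
2) An example with two target transformations shows that both cases of this argument are needed, and determines the best possible confidence level (Theorem 2).
3) For finite spaces and a concrete transfer error rate, the two stages can be replaced by one count, which also improves the bound (Theorem 3). This simplification covers only that special case.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the main proof and its limits, Section 5 treats finite spaces, and Section 6 concludes. Theorems 2 and 3 are proved in the appendices, and the main proof uses neither.

## 2 Related Work

### 2.1 Domain Adaptation Theory

For a common feature space, Blitzer *et al.* [4] and Ben-David *et al.* [5] analyzed the minimizer of a convex combination of source and target risks. Zhang *et al.* [6] introduced the disparity distance used below. For different feature spaces, Zhou *et al.* [7] analyzed a particular linear method, while [1] allows general transformations and losses.

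### 2.2 Compatibility in Semi-Supervised Learning

Balcan and Blum [2], [3] proposed using unlabeled data to discard hypotheses that are incompatible with the distribution; see also the survey [8]. Their argument has two stages. Uniform estimation of compatibility first places the surviving hypotheses inside a deterministic class. A supervised bound is then applied to that class. Garg and Liang [9] extended the method to representations whose incompatibility is minimized over an auxiliary function. The minimization over classifiers and source transformations in [1] has the same form.

### 2.3 Comparison With Existing Study

• *General Spaces.* The statement of Theorem 1 belongs to [1], and the idea of its proof belongs to [2], [3]. I read their two stages in the contrapositive. The proofs of [1] appear in a supplement that I have not seen, so I make no line-by-line comparison with them.

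• *Finite Spaces.* The two-stage method adds the probability that pruning fails to the probability that risk estimation fails. Theorem 3 instead multiplies two probabilities for each transformation. Using independence inside a union bound is a standard device, familiar from sample compression [10]; only its application is worked out here.

## 3 Problem Setting and Concepts

The setting and the definitions in Sections 3, 4.1 and 4.2 are those of [1].

### 3.1 Problem Setting

Let $\mathcal X_s,\mathcal X_t$ be feature spaces and $\mathcal Y=\{1,\dots,K\}$. Fix distributions $P_{X_sY_s}$ on $\mathcal X_s\times\mathcal Y$ and $P_{X_tY_t}$ on $\mathcal X_t\times\mathcal Y$.

**Problem 1 (SsHeDA).** *The learner receives i.i.d. samples $\mathcal S$, $\mathcal T_l$ and $\mathcal T_u$, of sizes $n_s$, $n_l$ and $n_u$, from $P_{X_sY_s}$, $P_{X_tY_t}$ and $P_{X_t}$, respectively. It must output a classifier for the target domain.*

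As usual, all risks are assumed finite and all events measurable.

### 3.2 Concepts

• *Transformations and Hypotheses.* The spaces $\mathcal F_s$ and $\mathcal F_t$ consist of maps from $\mathcal X_s$ and $\mathcal X_t$ into a latent space $\mathcal X$. The space $\mathcal H$ consists of maps $\mathcal X\to\mathbb R^K$. Write $\Theta=\mathcal H\times\mathcal F_s\times\mathcal F_t$.

• *Risks.* Let $\ell\ge0$ be a symmetric loss and $\phi$ the one-hot encoding. The target risk is
$$R_t(h\circ T_t)=\mathbb E\,\ell\big(h\circ T_t(X_t),\phi(Y_t)\big),$$
and $\widehat R_t$ is the corresponding average over $\mathcal T_l$. The source risk $R_s$ is defined in the same way.

• *Disparity Distance.* For distributions $P,Q$ on $\mathcal X$, put
$$d^\ell_{h,\mathcal H}(P,Q)=\sup_{h'\in\mathcal H}\big|\mathbb E_{x\sim P}\,\ell(h(x),h'(x))-\mathbb E_{x\sim Q}\,\ell(h(x),h'(x))\big|.$$

## 4 Theoretical Foundation for SsHeDA

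### 4.1 Uniform Sample Complexity

Let $\psi(\theta)$ be a real quantity depending on $\theta\in\Theta$ and on the three sampling distributions. Substituting the empirical distributions gives $\widehat\psi(\theta)$.

**Definition 1.** *The uniform sample complexities $m_\nu^\psi(\epsilon,\delta,\mathcal H,\mathcal F_s,\mathcal F_t)$, $\nu\in\{s,l,u\}$, are the least thresholds such that sample sizes $n_\nu>m_\nu^\psi$ guarantee*
$$\Pr\big[\exists\,\theta\in\Theta:\ |\psi(\theta)-\widehat\psi(\theta)|\ge\epsilon\big]\le\delta. \tag{1}$$

A sample on which $\widehat\psi$ does not depend is subject to no condition. One may require (1) for the given distributions only, or for all distributions with the three spaces held fixed. Everything below holds under either reading.

### 4.2 Compatibility and Transfer Error Rate

**Definition 2.** *A compatibility is any function $\chi(\theta,P_{X_sY_s},P_{X_t})$ with values in $[0,1]$. Its transfer error rate is $\mathrm{err}=1-\chi$. The empirical rate $\widehat{\mathrm{err}}$ is computed from $\mathcal S$ and $\mathcal T_u$.*

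**Definition 3.** *For $a\ge0$, the spaces $\mathcal H(a)$ and $\mathcal F_t(a)$ are the projections of $\{\theta\in\Theta:\mathrm{err}(\theta)\le a\}$ onto $\mathcal H$ and $\mathcal F_t$.*

These spaces do not depend on the samples. Assumption 1 of [1] requires $m_s^{\mathrm{err}}$ and $m_u^{\mathrm{err}}$ to be finite for all $\epsilon$ and $\delta$. The only instance of it needed here is already implied by condition (3) below.

**Example 1** ([1, Example 2]). If $\ell\le B$ and $0\le\tau\le1$, a transfer error rate is given by
$$\mathrm{err}(h,T_s,T_t)=\frac{1-\tau}{B}R_s(h\circ T_s)+\frac{\tau}{B}\,d^\ell_{h,\mathcal H}\big(P_{T_s(X_s)},P_{T_t(X_t)}\big). \tag{2}$$

### 4.3 Theoretical Analysis

In the main theorem, the spaces, the loss and the compatibility are arbitrary.

**Theorem 1** ([1, Theorems 3 and 4]). *Let $\alpha\ge0$, $\epsilon>0$ and $0<\delta,\gamma<1$. Put $\delta_1=\gamma\delta$ and $\delta_2=(1-\gamma)\delta$. Let $\widehat d\ge0$ be any function on $\Theta$, possibly depending on all the data. Suppose that*
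$$\begin{aligned}
n_s&>m_s^{\mathrm{err}}(\epsilon,\delta_1,\mathcal H,\mathcal F_s,\mathcal F_t),\\
n_u&>m_u^{\mathrm{err}}(\epsilon,\delta_1,\mathcal H,\mathcal F_s,\mathcal F_t),\\
n_l&>m_l^{R_t}(\epsilon,\delta_2,\mathcal H,\mathcal F_s,\mathcal F_t(\alpha+\epsilon)).
\end{aligned} \tag{3}$$
*Then, with probability at least $1-\delta$, every $h\in\mathcal H$ and every $T_t\in\mathcal F_t$ with*
$$\inf_{h^*\in\mathcal H,\;T_s^*\in\mathcal F_s}\big(\widehat{\mathrm{err}}+\widehat d\,\big)(h^*,T_s^*,T_t)<\alpha \tag{4}$$
*satisfy*
$$|R_t(h\circ T_t)-\widehat R_t(h\circ T_t)|<\epsilon. \tag{5}$$

*Proof.* Suppose that $(h,T_t)$ satisfies (4) but not (5). Since $\widehat d\ge0$, some $\theta=(h^*,T_s^*,T_t)$ has $\widehat{\mathrm{err}}(\theta)<\alpha$.

- If $\mathrm{err}(\theta)>\alpha+\epsilon$, then $|\mathrm{err}-\widehat{\mathrm{err}}|\ge\epsilon$ somewhere on $\Theta$. Call the latter event $E_1$.
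- Otherwise $T_t\in\mathcal F_t(\alpha+\epsilon)$, so $|R_t-\widehat R_t|\ge\epsilon$ somewhere on $\mathcal H\circ\mathcal F_t(\alpha+\epsilon)$. Call the latter event $E_2$.

By (3) and Definition 1, $\Pr[E_1\cup E_2]\le\delta_1+\delta_2=\delta$. ∎

The choice $\widehat d=0$ gives Theorem 3 of [1]. In their Theorem 4, $\widehat d$ is a sum over classes of empirical disparity distances, or of squared (projected) maximum mean discrepancies. Each choice is nonnegative, so that theorem is included as well.

**Remark 1.** If the learner imposes (4) with $h^*=h$, the second case also gives $h\in\mathcal H(\alpha+\epsilon)$. Hence $\mathcal H$ may be replaced by $\mathcal H(\alpha+\epsilon)$ in the last line of (3). This is the refinement stated after Theorem 3 in [1].

**Remark 2.** The infimum need not be attained, the loss need not be bounded, and $\mathcal T_l$ need not be independent of $(\mathcal S,\mathcal T_u)$. No concentration result is used implicitly, because the bounds on $\Pr[E_1]$ and $\Pr[E_2]$ are exactly what the hypotheses in [1] assert.

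### 4.4 Obstacle to Further Simplification

One might hope to shorten the proof by discarding one of its two cases, or by not enlarging $\alpha$ to $\alpha+\epsilon$. The next theorem rules out both. Its proof is in Appendix I.

**Theorem 2.** *Suppose that the three samples are independent.*

*(a) Under (3), the conclusion of Theorem 1 fails with probability at most $\delta_1+\delta_2-\delta_1\delta_2$.*

*Now let $\alpha,\epsilon>0$, $\alpha+\epsilon<1$ and $0<\delta_1,\delta_2<1/2$.*

*(b) There are instances satisfying (3) in which the failure event is exactly $E_1\cup E_2$, and its probability is arbitrarily close to $\delta_1+\delta_2-\delta_1\delta_2$.*

*(c) If $\mathcal F_t(\alpha+\epsilon)$ in (3) is replaced by $\mathcal F_t(\alpha+\epsilon')$ for some $0\le\epsilon'<\epsilon$, the conclusion can fail with probability one.*

*The instances in (b) and (c) satisfy Assumption 1 of [1].*

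Thus any proof at full strength must account for both sources of failure and for the whole enlargement. This restricts what a proof can omit, although it is not a lower bound on proof length.

## 5 Bringing the Theory to Explicit Sample Sizes

The instances in Theorem 2 contain a transformation whose risk is always misestimated. With a bounded loss and finitely many classifiers, an incompatible transformation can cause failure only through two independent accidents: it must pass the compatibility test, and its risk must be misestimated. Counting these coincidences gives the following bound, proved in Appendix II.

**Theorem 3.** *Let $\Theta$ be finite, let $0\le\ell\le B$, and let $\mathrm{err}$ be given by (2). Suppose that the three samples are independent, and put $N=(1/n_s+\tau^2/n_u)^{-1}$. For all positive sample sizes and all $\alpha\ge0$, $\epsilon>0$ and $\widehat d\ge0$, the probability that some $(h,T_t)$ satisfies (4) but not (5) is at most*
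$$2|\mathcal H|\,e^{-2n_l\epsilon^2/B^2}\Big(|\mathcal F_t(\alpha+\epsilon)|+|\Theta|\,e^{-2N\epsilon^2}\Big). \tag{6}$$
*In particular, it is at most $\delta$ if*
$$N\ge\frac{\ln|\Theta|}{2\epsilon^2},\qquad n_l\ge\frac{B^2}{2\epsilon^2}\ln\frac{2|\mathcal H|\big(|\mathcal F_t(\alpha+\epsilon)|+1\big)}{\delta}. \tag{7}$$

The parameter $\gamma$ has disappeared, and the requirement on source and unlabeled data does not involve $\delta$. The proof never shows that all incompatible transformations are rejected. It is enough that at most one survives on average.

**Remark 3.** Write (6) as $a(g+b)$, where $g=|\mathcal F_t(\alpha+\epsilon)|$ and $b=|\Theta|e^{-2N\epsilon^2}$. The two-stage argument, supplied with the same tail estimates, gives $ag+b$. The bound (6) is therefore smaller whenever $a<1$.

## 6 Conclusion and Future Works

The main theorem of [1] follows from its definitions by one case distinction. At full strength I have not found a proof essentially simpler than that of Balcan and Blum, and Theorem 2 shows that the natural ways of shortening it fail. For finite spaces and the rate (2), a single count does replace the two stages. It would be useful to find an equally short count for infinite spaces, with the expected complexity of the surviving transformations in place of their expected number.

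## Appendix I: Proof of Theorem 2

• *Part (a).* The event $E_1$ depends only on $(\mathcal S,\mathcal T_u)$, and $E_2$ only on $\mathcal T_l$. Hence $\Pr[E_1\cup E_2]\le1-(1-\delta_1)(1-\delta_2)$.

• *A Binomial Estimate.* If $\widehat p$ is the mean of $n\ge1$ Bernoulli($p$) variables and $0<a<1/2$, then
$$\Pr\big[|\widehat p-p|\ge1-a\big]\le a. \tag{8}$$
By symmetry, assume $p\le1/2$. The event is then $\{\widehat p\ge p+1-a\}$, which is empty unless $p\le a$. For $p\le a$, Markov's inequality bounds its probability by $p/(p+1-a)\le a$.

• *The Construction.* Let $K=2$, let $\mathcal X_s$ and $\mathcal X_t$ be single points, and let $\mathcal X=\mathbb R$. The domains are determined by $p=\Pr[Y_s=1]$ and $q=\Pr[Y_t=1]$, with empirical values $\widehat p$ and $\widehat q$. Take $\widehat d=0$ and the squared Euclidean loss.

Let $\mathcal F_s=\{T_s\}$ be any singleton, and let $\mathcal H=\{h\}$ with $h(z)=(0,z/2)$. Let $\mathcal F_t=\{T^0,T^1\}$, where $T^0$ and $T^1$ take the values
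$$z_0=\frac{\epsilon}{1-\delta_2},\qquad z_1=\frac{\epsilon}{\delta_2}.$$
Since $\ell(h(z),\phi(1))-\ell(h(z),\phi(2))=z$, we have
$$|R_t(h\circ T^i)-\widehat R_t(h\circ T^i)|=z_i\,|\widehat q-q|.$$
By (8), $m_l^{R_t}(\epsilon,\delta_2,\mathcal H,\mathcal F_s,\{T^0\})=0$, uniformly over all distributions.

Now take $q=\delta_2$ and $n_s=n_u=n_l=1$. Then $T^1$ always violates (5), while $T^0$ violates (5) exactly when $\widehat q=1$.

For a continuous function $f:[0,1]\to[0,1]$ chosen below, define
$$\mathrm{err}(h,T_s,T^0)=0,\qquad \mathrm{err}(h,T_s,T^1)=f(p).$$
Then $m_u^{\mathrm{err}}=0$. Uniform continuity of $f$ and Chebyshev's inequality make $m_s^{\mathrm{err}}$ finite at every accuracy and confidence, so Assumption 1 of [1] holds. The map $T^0$ always satisfies (4), and $T^1$ does so exactly when $f(\widehat p)<\alpha$.

• *Part (b).* For small $\eta>0$, set
$$f(x)=\alpha-\eta+\min\Big\{\frac{\epsilon x}{1-\delta_1},\ \epsilon+2\eta\Big\},\qquad p=(1-\delta_1)\Big(1+\frac{2\eta}{\epsilon}\Big).$$
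For $\eta$ small enough, $f$ takes values in $[0,1]$ and $p<1$. Since $|f(x)-f(y)|\ge\epsilon$ forces $|x-y|\ge1-\delta_1$, estimate (8) gives $m_s^{\mathrm{err}}(\epsilon,\delta_1,\mathcal H,\mathcal F_s,\mathcal F_t)=0$, again uniformly over all distributions.

We have $f(p)=f(1)=\alpha+\epsilon+\eta$ and $f(0)=\alpha-\eta$. Thus $\mathcal F_t(\alpha+\epsilon)=\{T^0\}$, and (3) holds. Moreover $E_1=\{\widehat p=0\}$ and $E_2=\{\widehat q=1\}$. The conclusion fails through $T^1$ exactly on $E_1$, and through $T^0$ exactly on $E_2$. The failure probability is $1-p(1-\delta_2)$, which tends to $\delta_1+\delta_2-\delta_1\delta_2$ as $\eta\to0$.

• *Part (c).* Choose $0<\eta\le\alpha$ with $\epsilon'+2\eta<\epsilon$, and set
$$f(x)=\alpha-\eta+4x(1-x)(\epsilon'+2\eta),\qquad p=\tfrac12.$$
The range of $f$ is a subinterval of $[0,1]$ of length less than $\epsilon$, so $m_s^{\mathrm{err}}=0$ at accuracy $\epsilon$. Since $f(p)>\alpha+\epsilon'$, we have $\mathcal F_t(\alpha+\epsilon')=\{T^0\}$, and the modified hypotheses hold. But $\widehat p\in\{0,1\}$, so $f(\widehat p)<\alpha$. Hence $T^1$ always satisfies (4) and violates (5). ∎

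## Appendix II: Proof of Theorem 3

The only external result needed is Hoeffding's inequality [11, Theorem 2]. If $Z$ is a sum of independent variables lying in intervals of lengths $c_i$, then each of $\Pr[Z-\mathbb EZ\ge\epsilon]$ and $\Pr[Z-\mathbb EZ\le-\epsilon]$ is at most $\exp(-2\epsilon^2/\sum_i c_i^2)$.

Call $T_t$ *accepted* if $\widehat{\mathrm{err}}(h,T_s,T_t)<\alpha$ for some $h$ and $T_s$. Call it *misestimated* if (5) fails for some $h$. Failure requires a transformation with both properties. For fixed $T_t$ the two properties are independent, so
$$\begin{aligned}
\Pr[\text{failure}]&\le\sum_{T_t}\Pr[T_t\text{ misestimated}]\,\Pr[T_t\text{ accepted}]\\
&\le2|\mathcal H|\,e^{-2n_l\epsilon^2/B^2}\sum_{T_t}\Pr[T_t\text{ accepted}].
\end{aligned} \tag{9}$$
The members of $\mathcal F_t(\alpha+\epsilon)$ contribute at most $|\mathcal F_t(\alpha+\epsilon)|$ to the last sum.

For the others, fix $\theta=(h,T_s,T_t)$ with $T_t\notin\mathcal F_t(\alpha+\epsilon)$, so that $\mathrm{err}(\theta)>\alpha+\epsilon$. Choose $h'\in\mathcal H$ and a sign $\sigma$ that attain the population disparity distance in (2). Put $L(x)=\sigma\,\ell(h(x),h'(x))$ and
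$$Z=\sum_{(x,y)\in\mathcal S}\frac{(1-\tau)\,\ell(h\circ T_s(x),\phi(y))+\tau L(T_s(x))}{Bn_s}-\sum_{x\in\mathcal T_u}\frac{\tau L(T_t(x))}{Bn_u}.$$
Then $\mathbb EZ=\mathrm{err}(\theta)$. Also $Z\le\widehat{\mathrm{err}}(\theta)$, because the empirical disparity distance maximizes over $h'$ and $\sigma$.

Each source summand lies in an interval of length $1/n_s$, and each target summand in one of length $\tau/n_u$. The squared lengths sum to $1/N$. Therefore
$$\Pr[\widehat{\mathrm{err}}(\theta)<\alpha]\le\Pr[Z-\mathbb EZ\le-\epsilon]\le e^{-2N\epsilon^2}.$$
Summing over at most $|\Theta|$ such triples and substituting in (9) proves (6). Under (7), $|\Theta|e^{-2N\epsilon^2}\le1$, and (6) is at most $\delta$. ∎

## References

[1] Z. Fang, J. Lu, F. Liu, and G. Zhang, "Semi-supervised heterogeneous domain adaptation: Theory and algorithms," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 45, no. 1, pp. 1087–1105, 2023.

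[2] M.-F. Balcan and A. Blum, "A PAC-style model for learning from labeled and unlabeled data," in *Proc. Annu. Conf. Learn. Theory*, 2005, pp. 111–126.

[3] M.-F. Balcan and A. Blum, "A discriminative model for semi-supervised learning," *J. ACM*, vol. 57, no. 3, pp. 1–46, 2010.

[4] J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman, "Learning bounds for domain adaptation," in *Proc. Int. Conf. Neural Inf. Process. Syst.*, 2007, pp. 129–136.

[5] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan, "A theory of learning from different domains," *Mach. Learn.*, vol. 79, pp. 151–175, 2010.

[6] Y. Zhang, T. Liu, M. Long, and M. I. Jordan, "Bridging theory and algorithm for domain adaptation," in *Proc. Int. Conf. Mach. Learn.*, 2019, pp. 7404–7413.

[7] J. T. Zhou, I. W. Tsang, S. J. Pan, and M. Tan, "Multi-class heterogeneous domain adaptation," *J. Mach. Learn. Res.*, vol. 20, pp. 57:1–57:31, 2019.

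[8] A. Mey and M. Loog, "Improvability through semi-supervised learning: A survey of theoretical results," 2019, *arXiv:1908.09574*.

[9] S. Garg and Y. Liang, "Functional regularization for representation learning: A unified theoretical perspective," in *Proc. Int. Conf. Neural Inf. Process. Syst.*, 2020, *arXiv:2008.02447*.

[10] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik-Chervonenkis dimension," *Mach. Learn.*, vol. 21, no. 3, pp. 269–304, 1995.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
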